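# Normalizing any online learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a reduction which makes an online learner independent of feature scales. It applies to any Lipschitz class of predictors, linear or not, that remains learnable when features are shrunk, and this condition is necessary. The added regret depends on neither the number of features nor their scales. Regret $\sqrt T$ on pre-normalized data becomes $\tilde O(T^{5/6})$ on raw data, and we prove that no algorithm can improve this exponent in general.

## 1 Introduction

With a stored dataset, normalization is a separate step from learning. One pass finds the scale of each feature, and any learner can then be run on the rescaled data. Ross, Mineiro and Langford [2013] observed that this step has no evident online counterpart. They introduced an adversary that hides the units of the features, and designed gradient updates for linear prediction which withstand it.

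Their observation raises a more general question. Is there an online normalization step which can be placed in front of an arbitrary learner, and what does it cost? Such a step would remove the need to design a new invariant update for each model. We give such a step and determine its worst-case cost up to logarithmic factors.

### 1.1 Adversarial Scaling beyond Linear Prediction

For linear predictors, hidden units cost little. The bound of Ross et al. depends on the ratio $\Delta_i$ between the largest and the first nonzero magnitude of feature $i$. Orabona et al. [2015] removed this ratio. Kotłowski [2017], Kempka et al. [2019], Cutkosky [2020] and Mhammedi and Koolen [2020] obtained invariant regret of order $\sqrt T$, up to logarithms, against unbounded weight vectors. Luo et al. [2016] treated general linear transformations. All of these results use the linear form of the predictor. We know of no earlier guarantee for a general class.

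A general learner has no weights that we can correct when a scale changes. We could restart it whenever a scale doubles, but with many features this can happen on every round. We could keep the old scales and clip the new values, but a nonlinear predictor may depend on exactly the values that were clipped. Lipschitz continuity does not prevent this: $\max_i z_i$ can lose its entire value to clipping on every round.

Our main observation is that learnability does prevent it. If clipping often changes a predictor, then small rescalings of that predictor can fit random labels, which contradicts the learner's regret bound.

The ingredients of our algorithm are familiar. Periodic restarts are used against drifting comparators by Besbes et al. [2015], who assume a bound on the drift. Here that bound is derived. Clipping at the previous maximum is applied to gradients by Cutkosky [2019].

### 1.2 Contributions

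Suppose a learner reaches average regret $\epsilon$ after $n/\epsilon^p$ rounds on normalized data, for a 1-Lipschitz class closed under shrinking features. Here $n\ge1$ measures the complexity of the class and $p\ge2$. We determine the number of rounds needed on raw data, in the worst case over such classes.

| Scales | Order of examples | Rounds |
|---|---|---|
| Found in a first pass | Adversarial | $n/\epsilon^p$ |
| Unknown | Random | $O(n/\epsilon^p)$ |
| Unknown | Adversarial | $\tilde\Theta(n^2/\epsilon^{3p})$ |

The last row is the main result. The upper bound runs one copy of the learner at a time, with $O(d)$ extra work per round on $d$ features. The lower bound holds for every algorithm, with unlimited computation, even when all $\Delta_i\le4$. Thus pre-normalization can always be moved online for these classes, but unlike in the linear case, this can change the rate of learning.

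## 2 Notation

The index $i$ denotes a feature and $t$ denotes time. The product $\circ$, division and exponentiation act coordinatewise on vectors, and a coordinate divided by zero is set to zero.

The class $\mathcal F$ consists of functions $f:[-1,1]^d\to[-1,1]$ satisfying $|f(z)-f(z')|\le L\|z-z'\|_\infty$. Predictions lie in $[-1,1]$. The loss $\ell(\hat y,y)$ is convex and 1-Lipschitz in $\hat y$. By *absolute loss* we mean $|\hat y-y|$ with $y\in\{\pm1\}$, which equals the hinge loss on this range. Constants may depend on $p$, and a tilde hides logarithmic factors.

## 3 The algorithms

Algorithm 1 divides time into epochs. Within an epoch it holds the scales fixed and runs a fresh copy of the base learner $A$.

---

**Algorithm 1** Freeze(learner $A$, epoch length $H$)

1. Initially $m_i=0$.
2. For each round $t$, observe $x_t$ and:
   - (a) For each $i$, set $m_i\leftarrow\max(m_i,|x_{ti}|)$.
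   - (b) If $H$ divides $t-1$, set $s\leftarrow m$ and restart $A$ with horizon $H$.
   - (c) Let $v_t$ be $x_t/s$, clipped to $[-1,1]^d$.
   - (d) Predict as $A$ does on $v_t$, then give $y_t$ to $A$.

---

Algorithm 2 is intended for randomly ordered data. It stores the past and renormalizes it, using $O(T^2)$ steps of $A$ in total.

---

**Algorithm 2** Replay(learner $A$)

1. Initially $m_i=0$.
2. For each round $t$, observe $x_t$ and:
   - (a) For each $i$, set $m_i\leftarrow\max(m_i,|x_{ti}|)$.
   - (b) Draw $j$ uniformly from $\{1,\dots,t\}$.
   - (c) Restart $A$ with horizon $t$ and train it on $(x_\tau/m,y_\tau)$ for $\tau<j$.
   - (d) Predict as $A$ does on $x_t/m$.

---

Multiplying any feature by a positive constant leaves the inputs to $A$ unchanged. Both algorithms are therefore exactly scale invariant.

## 4 The Scaling Adversary Setting

We use the diagonal, max-norm adversary of Ross et al.

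1. The adversary fixes hidden units $a\in(0,\infty)^d$ and examples $(x_t,y_t)_{t\le T}$ such that $z_t=a\circ x_t\in[-1,1]^d$.
2. On round $t$, the learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$.

Regret is measured against predictors which know the units:

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell(f(z_t),y_t).$$

The choice $a_i=1/\max_t|x_{ti}|$ is max-norm pre-normalization.

### 4.1 Competing against Shrunken Predictors

One large value at the end of the data shrinks all earlier normalized values of that feature. The relevant class is consequently

$$\bar{\mathcal F}=\{v\mapsto f(\sigma\circ v):f\in\mathcal F,\ \sigma\in[0,1]^d\}.$$

We say that $A$ has *base regret* $R$ if, when started with horizon $t$, its expected regret against $\bar{\mathcal F}$ is at most $R(t)$ on every sequence of at most $t$ examples in $[-1,1]^d$. Many common classes satisfy $\bar{\mathcal F}=\mathcal F$ (see section 6).

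We also use the worst-case Rademacher average

$$r_J=\sup_{v_1,\dots,v_J\in[-1,1]^d}\frac1J\,\mathbb E\sup_{g\in\bar{\mathcal F}}\sum_{j=1}^J\xi_jg(v_j),$$

where the $\xi_j$ are independent uniform signs. For absolute loss, running $A$ on the labels $\xi_j$ shows that

$$r_J\le R(J)/J.\tag{1}$$

## 5 Analysis

We first consider a learner which is allowed a preliminary pass, then a streaming learner, and finally two restrictions on the adversary. Proofs are in the appendix.

### 5.1 Transductive Case

**Lemma 1.** *If $A$ has base regret $R$, then running it on max-norm pre-normalized data gives $\mathrm{Reg}_T\le R(T)$. Conversely, a streaming learner which guarantees $\mathrm{Reg}_T\le B$ has regret at most $B$ against $\bar{\mathcal F}$ on every sequence of $T$ examples in the cube.*

Learning $\bar{\mathcal F}$ is thus necessary for a streaming learner, and sufficient given a preliminary pass. It remains to find what that pass is worth.

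### 5.2 Streaming Case

The following lemma bounds the damage done by clipping to a growing sequence of boxes.

**Lemma 2.** *Let $0\le M_1\le\dots\le M_{J+1}\le1$ be vectors in $\mathbb R^d$, and let $|z_j|\le M_{j+1}$ coordinatewise. Let $z'_j$ be $z_j$ clipped to $[-M_j,M_j]$. Then every $f\in\mathcal F$ satisfies*

$$\frac1J\sum_{j=1}^J|f(z_j)-f(z'_j)|\le4\sqrt{Lr_J\ln(eJ)}+2r_J+\frac LJ.$$

Each feature can cross each range of magnitudes only once. Small steps in all $J$ clipping directions can therefore be combined into one small change of units, with an independent sign on each step. The rescaled predictor correlates with these signs, and $r_J$ limits the correlation.

**Theorem 1.** *Let $A$ have base regret $R$, and let $J=\lceil T/H\rceil$. Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le J\,R(H)+JH\left(4\sqrt{Lr_J\ln(eJ)}+2r_J+\frac LJ\right).$$

Neither $d$ nor any ratio of scales appears. Balancing the two terms gives an epoch length which does not depend on $p$.

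**Corollary 1.** *Consider absolute loss with $L\le1$ and $T\ge2$. Suppose $R(t)\le t(n/t)^{1/p}$ for all $t$, where $n\ge1$ and $p\ge2$. With $H=\lceil(nT)^{1/3}\rceil$,*

$$\mathrm{Reg}_T=O\!\left(T\left(\frac{n^2}{T}\right)^{1/(3p)}\sqrt{\log T}\right).$$

*In particular, base regret $\sqrt{nt}$ gives $\mathrm{Reg}_T=\tilde O(n^{1/3}T^{5/6})$.*

Centering can be handled in the same way. Let the adversary use $z_t=a\circ x_t+b$. Modify algorithm 1 to freeze the observed minimum and maximum of each feature, map this interval onto $[-1,1]$, and clip.

**Corollary 2.** *Theorem 1 holds for this variant, with $\ln(eJ)$ replaced by $2$, when $\bar{\mathcal F}$ is replaced by*

$$\{v\mapsto f(b+\sigma\circ v):f\in\mathcal F,\ \sigma\ge0,\ |b|+\sigma\le1\}.$$

### 5.3 A Matching Lower Bound

Algorithm 1 discards its learner after every epoch. Nevertheless, its rate cannot be improved in general.

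**Theorem 2.** *Consider absolute loss. For every $p\ge2$, $n\ge1$ and $T\ge8n^2$, there is a 1-Lipschitz class $\mathcal F=\bar{\mathcal F}$ in dimension $d=O(T^2)$ with the following properties.*

1. *Some learner has base regret $R(t)=O\big(t(n/t)^{1/p}\log^3(tT)\big)$ for all $t$.*
2. *Every streaming learner, randomized or not, has on some sequence*
$$\mathrm{Reg}_T=\Omega\!\left(\frac{T}{\log T}\left(\frac{n^2}{T}\right)^{1/(3p)}\right).$$

*On this sequence, the hidden units are those of max-norm pre-normalization, and $\Delta_i\le4$ for every feature.*

The adversary writes past labels into the future maxima of the features. A pre-normalized example then reveals its own label, while a raw example reveals nothing about it.

The difficulty is that the class must stay learnable after an arbitrary shrinking, which could erase this information. We arrange the rounds in phases at the leaves of a binary tree. If a shrunken predictor is nonzero in two phases, then the labels of the earlier one remain readable at their common ancestor. Only the last such phase has labels which must be learned.

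The learner must also learn where the predictor is nonzero. We confine the predictor to narrow regions, so that a single nonzero value nearly determines the unknown multipliers. This is what matches the square root in lemma 2.

### 5.4 Weaker Adversaries

As in Ross et al., the bound improves when the adversary does not control the order. The next result uses the leave-one-out conversion of Helmbold and Warmuth [1995]. Kotłowski et al. [2017] similarly reduce random-order regret to leave-one-out loss.

**Theorem 3.** *If the examples arrive in uniformly random order, algorithm 2 has expected regret at most $\sum_{t\le T}R(t)/t$. For $R(t)=t(n/t)^{1/p}$ with $p\ge2$, this is at most $2R(T)$.*

The lower bound also requires many features. With few features, one can try all the relevant units, at a cost exponential in $d$.

**Theorem 4.** *If some learner has regret $B$ against $\mathcal F$ on all sequences of $T$ examples in the cube, then a scale invariant learner achieves*

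$$\mathrm{Reg}_T\le B+O\!\left(\sqrt{dT\log((2+L)T)}\right).$$

## 6 Examples

Consider networks with Lipschitz activations and an $\ell_1$ bound on the incoming weights of each unit. Shrinking features only decreases the first-layer weights, so $\bar{\mathcal F}=\mathcal F$. The constant $L$ does not depend on $d$.

The same holds for the unit ball of a kernel $\sum_q\beta_q(\langle z,z'\rangle/d)^q$ with $\beta_q\ge0$, $\sum_q\beta_q\le1$ and $\sum_qq^2\beta_q\le L^2$. Monomials are orthogonal in this space, and shrinking multiplies each coefficient by a number in $[0,1]$.

Any learner for either class can be used unchanged in algorithm 1. A method designed for a particular class may do better, as happens for linear prediction.

Closure can also be costly. The single function $\max_i z_i$ is trivial to learn, but its shrinkings take arbitrary values in $[0,1]$ on the $d$ basis vectors. By lemma 1, no streaming learner competes with it at a sublinear rate independent of $d$.

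## 7 Summary

Freezing scales, clipping and restarting is a general online substitute for pre-normalization. It changes the number of rounds from $n/\epsilon^p$ to $\tilde O(n^2/\epsilon^{3p})$, which is optimal in both $n$ and $\epsilon$ up to logarithmic factors. The loss disappears in random order.

The optimality is in the worst case over classes, and our hard class is built for the purpose. Whether a model in common use pays the full price remains open.

## Appendix

### A Proof of Lemma 1

Let $m_i=\max_t|x_{ti}|$. Then $a\circ m\in[0,1]^d$ and $f(z_t)=f((a\circ m)\circ(x_t/m))$. So every comparator acts on the pre-normalized data as a member of $\bar{\mathcal F}$.

Conversely, if the inputs lie in the cube, every $a\in(0,1]^d$ is a legal choice of units. The learner's predictions do not depend on this choice. It therefore competes with all $f(a\circ\cdot)$, and by continuity with $\bar{\mathcal F}$. ∎

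The converse also holds if the guarantee covers only max-norm units. Append the input $1/a$, which adds one round and changes the regret by at most 2.

### B Proof of Lemma 2

Put $\theta=1/(eJ)$ and $\Lambda=\ln(1/\theta)$. Define

$$h_{ji}=\ln\frac{\max(|z_{ji}|,\theta)}{\max(|z'_{ji}|,\theta)}\ge0.$$

If $h_{ji}>0$, then $|z'_{ji}|=M_{ji}$. Hence in all cases

$$h_{ji}\le\ln\max(M_{j+1,i},\theta)-\ln\max(M_{ji},\theta),$$

and so $\sum_jh_{ji}\le\Lambda$ for every $i$.

For $\tau\in[0,1]$, define a curve in the cube by

$$\gamma_j(\tau)_i=\operatorname{sign}(z_{ji})\max(|z'_{ji}|,\theta)\,e^{\tau h_{ji}},$$

where $\operatorname{sign}(0)=1$. Its endpoints are within $\theta$ of $z'_j$ and $z_j$ in the max norm.

Let $\omega_j=\operatorname{sign}(f(z_j)-f(z'_j))$. Fix an integer $q\ge1$ and put $\delta=1/(2q)$. For signs $\xi\in\{\pm1\}^J$, let

$$\sigma(\xi)=\exp\Big(\delta\sum_k\xi_k\omega_kh_k-\delta\Lambda\Big).$$

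Let $\sigma^{(j)}$ be the same expression with the term $k=j$ omitted. Both vectors lie in $[e^{-\Lambda/q},1]^d$. In particular $f(\sigma(\xi)\circ\cdot)\in\bar{\mathcal F}$. For each $\tau_l=(2l-1)\delta$ with $1\le l\le q$, this gives

$$\sum_j\mathbb E\,\xi_jf(\sigma(\xi)\circ\gamma_j(\tau_l))\le Jr_J.\tag{2}$$

Now $\sigma(\xi)\circ\gamma_j(\tau_l)=\sigma^{(j)}\circ\gamma_j(\tau_l+\delta\xi_j\omega_j)$, and $\sigma^{(j)}$ is independent of $\xi_j$. The $j$th term in (2) therefore equals

$$\frac{\omega_j}{2}\,\mathbb E\Big[f(\sigma^{(j)}\circ\gamma_j(\tau_l+\delta))-f(\sigma^{(j)}\circ\gamma_j(\tau_l-\delta))\Big].$$

Its sum over $l$ telescopes to

$$\frac{\omega_j}{2}\,\mathbb E\Big[f(\sigma^{(j)}\circ\gamma_j(1))-f(\sigma^{(j)}\circ\gamma_j(0))\Big]\ge\frac12|f(z_j)-f(z'_j)|-L\Big(\theta+\frac\Lambda q\Big).$$

Summing (2) over $l$ thus yields

$$\frac1J\sum_j|f(z_j)-f(z'_j)|\le2qr_J+\frac{2L\Lambda}{q}+2L\theta.$$

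The case $L=0$ is trivial. Otherwise take $q=\lceil\sqrt{L\Lambda/r_J}\rceil$, or let $q\to\infty$ if $r_J=0$. ∎

### C Proofs of Theorem 1 and its corollaries

**Theorem 1.** Fix $f\in\mathcal F$. Let $M_j=a\circ s$, where $s$ is the scale frozen in epoch $j$, and let $M_{J+1}$ be the all-ones vector. These vectors are nondecreasing, and every $z_t$ in epoch $j$ satisfies $|z_t|\le M_{j+1}$.

During epoch $j$, the learner $A$ has regret at most $R(H)$ against $f(M_j\circ\cdot)$. The point $M_j\circ v_t$ is exactly $z_t$ clipped to $[-M_j,M_j]$. Since the loss is 1-Lipschitz, the regret against $f$ in this epoch is at most

$$R(H)+H\max_{t\in\text{epoch }j}|f(z_t)-f(M_j\circ v_t)|.$$

Apply lemma 2 to one maximizing point from each epoch, and sum. ∎

**Corollary 1.** The claim is trivial if $T<n^2$. Otherwise put $\beta=(n^2/T)^{1/(3p)}\le1$. Then $JH\le2T$, $n/H\le\beta^p$, and $1/J\le n/J\le2\beta^{2p}$. Thus $R(H)/H\le\beta$, and $r_J\le2\beta^2$ by (1). Substitute these into theorem 1. ∎

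**Corollary 2.** Now $z'_j$ is $z_j$ clipped to the frozen box. Put $h_j=z_j-z'_j$. The boxes are nested and the next box contains $z_j$, so $\sum_j|h_{ji}|\le2$.

Repeat appendix B with $\gamma_j(\tau)=z'_j+\tau h_j$ and the comparator

$$v\mapsto f\left(\frac{v+\delta\sum_k\xi_k\omega_kh_k}{1+2\delta}\right),$$

which belongs to the stated class. Flipping $\xi_j$ again moves along $\gamma_j$, so the sum telescopes. The endpoints are displaced by at most $4\delta=2/q$. This gives lemma 2 with $\Lambda=2$ and $\theta=0$.

The affine map from the cube onto a frozen box satisfies $|b|+\sigma\le1$, so the proof of theorem 1 applies. ∎

### D Proof of Theorem 2

#### D.1 The class

At the cost of constants, round $n$ down to a power of two. Let $D\ge2$ be the largest power of two with $T_0=n^2D^3\le T$, so that $T_0>T/8$. Set

$$K=nD^2,\qquad h=\log_2K,\qquad\eta=D^{-1/p},\qquad\epsilon=\frac{\eta}{(129+4p)h}.$$

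Divide $\{1,\dots,T_0\}$ into $K$ consecutive *phases* of length $nD$, and let $k(j)$ be the phase of $j$. The phases, in order, are the leaves of a complete binary tree of depth $h$.

**Features.** There are $\log_2T_0$ *address* features. Give each $j\le T_0$ a distinct sign vector $e_j$ on them, and let $\alpha_j(z)=(\min_ie_{ji}z_i)_+$, with the minimum over address features. At most one $\alpha_j(z)$ is nonzero.

Each internal node $w$ of the tree has its own *block* $z_w$ of $N=12T_0$ features. We write $\operatorname{av}$ for the average over a block.

**Code.** By the Gilbert–Varshamov bound, there is a binary code with $2^{T_0}$ words, length $6T_0$ and relative distance at least $1/4$. Replace each bit by $(\frac14,\frac12)$ or $(\frac12,\frac14)$. Distinct codewords $c,c'$ then satisfy

$$\operatorname{av}(1/c)=3,\qquad\operatorname{av}|c-c'|\ge1/16.\tag{3}$$

Given $y\in\{\pm1\}^{T_0}$, let $c_w$ encode $y$ with all entries outside the left subtree of $w$ replaced by 1.

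**Predictors.** Write $u_w=z_w/c_w$. For an ancestor $w$ of phase $k$, define

$$\phi_{kw}(u)=\begin{cases}|u-1|&\text{if $k$ is in the left subtree of $w$},\\3-u&\text{if $k$ is in the right subtree of $w$}.\end{cases}$$

Let

$$P_k=\frac DK\sum_{w\text{ not an ancestor of }k}\operatorname{av}|u_w-1|^p,\qquad Q_k=32\sum_{w\text{ an ancestor of }k}\operatorname{av}\phi_{kw}(u_w).$$

Every summand is nonnegative on the cube, because (3) gives $\operatorname{av}(3-u_w)=\operatorname{av}((1-z_w)/c_w)$. Define

$$f_y(z)=\epsilon\sum_{j=1}^{T_0}y_j\,\alpha_j(z)\big(1-\min(P_{k(j)},1)-Q_{k(j)}\big)_+.\tag{4}$$

Let $\mathcal F$ consist of all $f_y(\sigma\circ\cdot)$ with $\sigma\in[0,1]^d$. Then $\bar{\mathcal F}=\mathcal F$ and $d=O(T^2)$.

The function $P_k^{1/p}$ is $4/\eta$-Lipschitz in $z$, so $\min(P_k,1)$ is $4p/\eta$-Lipschitz. The function $Q_k$ is $128h$-Lipschitz. Each term of (4) therefore has Lipschitz constant at most $\epsilon(1+4p/\eta+128h)\le1$. The terms are continuous and are nonzero on disjoint sets, so their sum is 1-Lipschitz along every segment. Shrinking preserves this.

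#### D.2 Every streaming learner has large regret

Draw $y$ uniformly. On round $j\le T_0$, use label $y_j$ and address $e_j$. Set $z_w=1$ if $k(j)$ is in the right subtree of $w$, and $z_w=c_w$ otherwise. The units are 1 on the address and $c_w$ on block $w$.

The learner sees $x_w=1/c_w$ in the first case and $x_w=1$ in the second. In the first case, $c_w$ depends only on earlier phases. So $y_j$ is independent of everything seen before the prediction, and the learner's expected loss is 1.

At these points $P_{k(j)}=Q_{k(j)}=0$, so $f_y$ has loss $1-\epsilon$. Fill the remaining rounds with $x=0$ and random labels. The expected regret is at least $\epsilon T_0$, which has the claimed order because $\eta\ge(n^2/T)^{1/(3p)}$. Some choice of labels attains this expectation.

Every feature reaches $|z_i|=1$, and its nonzero raw magnitudes lie in $[1,4]$. This proves part 2 and the final assertion of the theorem.

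#### D.3 The base regret is small

Fix a horizon $t$. A *rule* maps each prefix $(v_1,\dots,v_\tau)$ to a real number. A set of rules is a *$\delta$-cover* if, for every $g\in\mathcal F$ and every sequence $v_1,\dots,v_t$ in the cube, some rule is within $\delta$ of $g(v_\tau)$ for all $\tau\le t$. Let $\mathcal N(\delta)$ be the smallest size of such a set.

These rules give a sequential cover on every input tree. The chaining bound of Rakhlin et al. [2015] therefore bounds the minimax regret for absolute loss by a universal constant times

$$\inf_{0<\alpha\le1}\left\{\alpha t+\sqrt t\int_\alpha^1\sqrt{\ln\mathcal N(\delta)}\,d\delta\right\}.\tag{5}$$

The guarantee extends to shorter sequences by padding with random labels. We will prove that

$$\ln\mathcal N(2\delta)=O\big(n\delta^{-p}\log^3(tT)\big)\qquad\text{for }\delta\ge1/t.\tag{6}$$

Take $\alpha=\min\{1,2(n\log^3(tT)/t)^{1/p}\}$ in (5), and use $\int_\alpha^1\delta^{-p/2}d\delta\le\alpha^{1-p/2}\ln(1/\alpha)$. Part 1 then follows from (6).

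If $\delta\ge\eta$, the zero rule suffices. So assume $\gamma=\delta/\eta<1$. Fix the sequence and $g=f_y(\sigma\circ\cdot)$. Rounding $\sigma$ to multiples of $1/t$ changes $g$ by at most $\delta$, so assume it has been rounded.

We describe a rule with error at most $\delta$ by an *advice string*, which may depend on $g$ and on the whole sequence. The length of this string will give (6). Write $\lambda_w=\sigma_w/c_w\in[0,4]^N$, so that $u_w=\lambda_w\circ v_w$. A coordinate and its value of $\lambda$ take $O(\log(tT))$ bits to specify.

Call a round *active* if $g(v_\tau)\ne0$. If no round is active, use the zero rule. Otherwise the advice begins with:

- the values of $\sigma$ on the address features;
- the first active round $\tau_0$;
- the largest phase $k^*$ addressed in an active round;
- the $nD$ entries of $y$ in phase $k^*$.

On each round, the rule can now compute the addressed index $j$, its phase $k$, and $\alpha_j(\sigma\circ v_\tau)$. It correctly outputs zero if no index is addressed, if $\tau<\tau_0$, or if $k>k^*$. On the other rounds it must find $y_j$ and estimate $P_k$ and $Q_k$.

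**Step 1: the sign.** If $k=k^*$, the advice contains $y_j$. If $k<k^*$, let $w$ be their lowest common ancestor, so that $k$ is on its left and $k^*$ on its right.

An active input $v^*$ in phase $k^*$ has $Q_{k^*}<1$. Since $c_w\le1/2$,

$$\operatorname{av}(1-\sigma_w)\le\operatorname{av}(1-\sigma_w\circ v^*_w)<1/64.$$

If the current input $v$ is active, then $Q_k<1$ similarly gives $\operatorname{av}|\sigma_w\circ v_w-c_w|<1/64$. Together these imply $\operatorname{av}|v_w-c_w|<1/32$.

By (3), the codeword nearest to $v_w$ in $\ell_1$ is $c_w$, and it determines $y_j$. Thus nearest-codeword decoding gives the correct sign on every active round.

**Step 2: estimating $P_k$.** We use Maurey's sampling argument [Pisier, 1981]. The quantity $P_k$ is an average, over all block coordinates, of numbers in $[0,5^pD]$. Each number can be computed from the current input and that coordinate's $\lambda_i$.

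Sample $O(D\gamma^{-2}\log(2t))$ coordinates uniformly, and let $\hat P_k$ be the sample average. By Bernstein's inequality and a union bound, some sample satisfies

$$|\hat P_k-P_k|\le\tfrac\gamma2\max(1,P_k)$$

on all $t$ rounds. Considering $P_k\le2$ and $P_k>2$ separately gives $|\min(\hat P_k,1)-\min(P_k,1)|\le\gamma$.

Add this sample and its values of $\lambda$ to the advice. Since $D\gamma^{-2}\le D\gamma^{-p}=\delta^{-p}$, it has $O(\delta^{-p}\log(2t))$ entries.

**Step 3: approximating $\lambda$ from one input.** The rule has already seen $v^0=v_{\tau_0}$. Put $\hat\lambda_i=1/\max(v^0_i,1/4)$. Then

$$|\lambda_i-\hat\lambda_i|\le4|\lambda_iv^0_i-1|.$$

For $v^0_i\ge1/4$, this follows on dividing by $v^0_i$. For $v^0_i<1/4$, it follows from $0\le4-\lambda_i\le4(1-\lambda_iv^0_i)$.

Let $\rho_w=(\operatorname{av}|\lambda_w-\hat\lambda_w|^p)^{1/p}$. Round $\tau_0$ is active, so its value of $P$ is less than 1. This controls all blocks except $h$ ancestors, on which $\rho_w\le4$. Hence

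$$\sum_w\rho_w^p\le4^p(K/D+h)=4^p(nD+h).\tag{7}$$

**Step 4: estimating $Q_k$.** Let $\phi$ be either $|\cdot-1|$ or $3-\cdot$. The rule can compute $\operatorname{av}\phi(\hat\lambda_w\circ v_w)$. The missing correction is the block average of

$$\phi(\lambda_iv_i)-\phi(\hat\lambda_iv_i),$$

and these numbers have mean square at most $\rho_w^2$.

If $\rho_w\le\gamma$, ignore the correction. Otherwise estimate it by the median of $B$ sample means, each using $\lceil4\rho_w^2/\gamma^2\rceil\le5(\rho_w/\gamma)^p$ uniform coordinates of the block. By Chebyshev's inequality, each mean is within $\gamma$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-B/8}$.

With $B=O(\log(tK))$, one choice of samples works for all rounds, all blocks and both functions $\phi$. Add these samples, their grouping and their values of $\lambda$ to the advice. By (7), their total number is

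$$O\big(B(nD+h)\gamma^{-p}\big)=O\big(B(n+h)\delta^{-p}\big).$$

The resulting estimate of $Q_k$ has error at most $32h\gamma$.

**Conclusion.** Substitute the decoded sign and the two estimates into (4). The magnitude has error at most $\epsilon(\gamma+32h\gamma)\le\delta$. On active rounds the sign is correct. On inactive rounds the true value is zero, so the sign is immaterial.

The advice has $nD\le n\delta^{-p}$ label bits and $O(n\delta^{-p}\log^2(tT))$ other entries of $O(\log(tT))$ bits each. This proves (6), and hence the theorem. ∎

### E Proofs of Theorems 3 and 4

**Theorem 3.** Fix $f$, and condition on the unordered collection of the first $t$ examples. This determines $m$. For each $j$, the examples in positions $1,\dots,j-1,t$ have the same joint law as those in positions $1,\dots,j$.

The conditional expected loss on round $t$ is therefore $1/t$ times the expected total loss of $A$ on these $t$ normalized examples in random order. By lemma 1, it is at most

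$$\frac1t\sum_{\tau\le t}\ell(f(z_\tau),y_\tau)+\frac{R(t)}t.$$

The first term has expectation $\frac1T\sum_{\tau\le T}\ell(f(z_\tau),y_\tau)$. Summing over $t$ gives the bound. The last claim follows from $\sum_{t\le T}t^{-1/p}\le2T^{1-1/p}$. ∎

**Theorem 4.** Let $\theta=1/\lceil(1+L)T\rceil$. A *guess* for feature $i$ is either "always zero" or a pair $(\tau,b)$ with $\tau\le T$ and $b\in\{\theta^2,2\theta^2,\dots,1\}$. The pair reports zero before time $\tau$. From then on it reports $b\,x_{ti}/|x_{\tau i}|$, clipped to $[-1,1]$. All guesses are scale invariant.

Some guess is within $\theta$ of $z_{ti}$ on every round. If $|z_{ti}|<\theta$ throughout, use zero. Otherwise let $\tau$ be the first time that $|z_{\tau i}|\ge\theta$, and round this magnitude down to obtain $b$. The relative error from then on is at most $\theta$.

Run one copy of the given learner for each of the $G=(1+T\theta^{-2})^d$ combinations of guesses. One copy has regret at most $B+L\theta T\le B+1$. On each round the losses lie in an interval of length 2, so exponential weights competes with every copy at additional cost $\sqrt{2T\ln G}$ [Cesa-Bianchi and Lugosi, 2006]. ∎
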